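# Global Optimization: Polynomials with Many Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many local minima a coercive polynomial of even degree $d$ in $n$ variables, with nondegenerate critical points, can have. The connectedness of the graph of minima and transition points, combined with Bézout's theorem, allows at most $\frac12((d-1)^n+1)$. Separable polynomials attain $(d/2)^n$. For every even $d$ and every $n$ we construct polynomials with at least $\frac12(2^{2/d}-1)^{-n}$ local minima (Theorem A). For quartics the construction yields the Pell numbers $2,5,12,29,\dots$, which grow like $(1+\sqrt2)^n$. For every sufficiently large even $d$ and every $n$ we obtain at least $\frac12(4d/5)^n$ local minima (Theorem B). The exact exponential growth rate remains open.

**Key words:** Global optimization, Local minima, Polynomial optimization, Bézout number, Patchworking, Transition points

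## 1. Introduction and main results

Let $f$ be a real polynomial on $\mathbb R^n$. As in Floudas and Jongen [5], we work under the following hypotheses.

ASSUMPTION A1: The polynomial $f$ is coercive, that is, all its lower level sets are compact.

ASSUMPTION A2: The Hessian $D^2f$ is nonsingular at every critical point of $f$.

For even $d\ge2$, let $M(n,d)$ be the largest number of local minima of a polynomial of degree at most $d$ on $\mathbb R^n$ satisfying A1 and A2.

It is shown in [5] that the local minima and the transition points of first order (critical points of index 1) are the nodes and edges of a connected graph. It is also shown there that smooth functions on $\mathbb R^3$ realize every finite connected graph. For polynomials the first restriction concerns the size of the graph. If there are $N$ nodes, there are at least $N-1$ edges, and Bézout's theorem allows at most $(d-1)^n$ nondegenerate critical points. In the other direction, one may add up polynomials in one variable. This gives

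$$
(d/2)^n\ \le\ M(n,d)\ \le\ \tfrac12\big((d-1)^n+1\big). \tag{1}
$$

For large $d$ the two sides differ by a factor of about $2^{n-1}$.

The case $n=2$ was studied by Durfee et al. [4], and Shustin's patchworking of critical points [9] attains the order $d^2/2$. Adding such examples in disjoint pairs of variables gives roughly $(d/\sqrt2)^n$ minima for large $d$. Likewise, the known bivariate quartics with five minima give $5^{n/2}$ for even $n$. Random polynomials have far fewer minima [3].

Our first result improves the lower bound in (1) by an exponential factor in every even degree $d\ge 4$.

**THEOREM A.** *Let $n,k\ge1$, and let $N_k(n)$ be the coefficient of $z^n$ in $1/(2-(1+z)^k)$. Then*

$$
M(n,2k)\ \ge\ N_k(n)\ \ge\ \tfrac12\,(2^{1/k}-1)^{-n}.
$$

For quartics we have $N_2(n)=2N_2(n-1)+N_2(n-2)$. The first values compare as follows.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
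| Sums in disjoint groups of at most two variables | 2 | 5 | 10 | 25 | 50 | 125 |
| Theorem A | 2 | 5 | 12 | 29 | 70 | 169 |
| Upper bound in (1) | 2 | 5 | 14 | 41 | 122 | 365 |

For large $d$, the base in Theorem A is about $d/(2\ln2)\approx0.72\,d$. A recursive construction does better.

**THEOREM B.** *There is an absolute constant $d_0$ such that, for all even $d\ge d_0$ and all $n\ge1$,*

$$
M(n,d)\ \ge\ \tfrac12\,(4d/5)^n .
$$

In particular, for these degrees the upper bound in (1) is correct to within a factor $(5/4)^n$. We do not estimate $d_0$. Nor do we decide whether the upper bound has the correct exponential order.

REMARK. The proofs use several ideas from real algebraic geometry. The polynomials in Theorem A are sums of squares of perturbed products of affine functions. Such perturbations go back to Harnack [6]. Related hypersurfaces and complete intersections with rich topology are obtained by patchworking in [7, 10].

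Theorem B uses perturbations of double hypersurfaces. Bihan [1] used this device to obtain recursive lower bounds for the number of connected components of a real hypersurface, and our recursions (7) and (8) follow his pattern. The explicit bound for general $n$ that we know from [1] is of order $2^{1-n}d^n$. Such recursions in fact yield much more as $n\to\infty$, which we have not seen noted.

For components, however, the planar input is limited to $\frac7{16}d^2$, asymptotically, by the inequalities of Harnack and Petrovskii; Brugallé [2] attains this value. Numerically, this input leads to a base slightly below $4d/5$. We count local minima of a coordinate on a hypersurface instead of components. The planar input then rises to $\frac12d^2$ (Lemma 3.2). The proof of that lemma follows the method of Viro [11] and Shustin [9]. No result from these papers is needed below.

## 2. Sums of squares with many local minima; proof of Theorem A

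We first dispose of the assumptions A1 and A2.

**LEMMA 2.1.** *Let $d\ge2$ be even. Let $f$ have degree at most $d$, with a nonnegative (possibly zero) homogeneous part of degree $d$. Suppose that there are $N$ pairwise disjoint compact sets $K$ with $\min_Kf<\min_{\partial K}f$. Then $M(n,d)\ge N$.*

*Proof.* Add $\eta\sum_ix_i^d$ with a small $\eta>0$. The leading form becomes positive definite, so A1 holds. By Sard's theorem, adding a suitable small linear form gives A2. The strict inequalities persist, so each $K$ has a local minimum in its interior. $\square$

**LEMMA 2.2.** *With $\rho=(2^{1/k}-1)^{-1}$ we have $N_k(n)\ge\frac12\rho^n$.*

*Proof.* Put $\pi(z)=(1+z/\rho)^k-1=\sum_{m\ge1}\pi_mz^m$, so that $\pi(1)=1$. The numbers $w_n=N_k(n)\rho^{-n}$ are the coefficients of $1/(1-\pi(z))$. From $w_0=1$ and $w_n=\sum_{m=1}^n\pi_mw_{n-m}$ we get $0\le w_n\le1$.

Write $(1-\pi(z))/(1-z)=\sum_{j\ge0}r_jz^j$. Then $r_0=1$, all $r_j\ge0$, and

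$$
\sum_jr_j=\pi'(1)=2k(1-2^{-1/k})\le2\ln2 .
$$

Consequently $1=\sum_{j=0}^nr_jw_{n-j}\le w_n+2\ln2-1$, and $w_n>\frac12$. $\square$

*Proof of Theorem A.* Identify $x\in\mathbb R^n$ with the monic polynomial

$$
p_x(t)=t^n+x_1t^{n-1}+\dots+x_n .
$$

For fixed $t$, the value $p_x(t)$ is an affine function of $x$. For $j=1,\dots,n+1$ put $I_j=\{k(j-1)+1,\dots,kj\}$. Define

$$
Q_j(x)=\prod_{a\in I_j}p_x(a)-\varepsilon\prod_{a\in I_j}p_x(a+\tfrac12),
\qquad
f=\sum_{j=1}^{n+1}\delta^{\,j}Q_j^2 .
$$

Then $f$ is a sum of squares of degree at most $2k$. We shall first choose $\varepsilon>0$ small, and then $\delta>0$.

Call a set $A$ of $n$ integers *admissible* if, for some $c\le n$, it lies in $I_1\cup\dots\cup I_c$ and each of the sets $A_j=A\cap I_j$, $j\le c$, is nonempty. The number of admissible sets is the coefficient of $z^n$ in $\sum_c((1+z)^k-1)^c$, which is $N_k(n)$. We produce one compact set as in Lemma 2.1 for each admissible $A$.

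Fix $A$, and put $\sigma(t)=(-1)^{\#\{b\in A\,:\,b>t\}}$. The functions

$$
y_a=\sigma(a)\,p_x(a),\qquad a\in A,
$$

are affine coordinates on $\mathbb R^n$. Their origin is the polynomial $p_A(t)=\prod_{a\in A}(t-a)$. We have $\sigma(t)p_A(t)>0$ for $t\notin A$, and $\sigma(a+\frac12)=\sigma(a)$ for every integer $a$. Hence

$$
\Big(\prod_{a\in I_j}\sigma(a)\Big)\,Q_j=u_j(y)\prod_{a\in A_j}y_a-\varepsilon\,v_j(y),\qquad j\le c, \tag{2}
$$

where $u_j$ and $v_j$ do not depend on $\varepsilon$ and are positive at $y=0$.

Let $K$ be the cube $[0,r]^n$ in the coordinates $y$. Choose $r>0$ so small that all $u_j,v_j$ are positive on $K$, and that the cubes belonging to different admissible sets are disjoint.

For $t\in I_{c+1}$, Lagrange interpolation gives

$$
p_x(t)=p_A(t)+\sum_{a\in A}y_a\prod_{b\in A\setminus\{a\}}\frac{t-b}{|a-b|}.
$$

The constant term and all coefficients of this affine function are positive. Therefore $R=\prod_{t\in I_{c+1}}p_x(t)$ satisfies $R(y)>R(0)>0$ on $K\setminus\{0\}$. Let $E$ be the union of the faces $y_a=r$ of $K$. Choose numbers $\theta_1,\theta_2$ with

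$$
R(0)^2<\theta_1<\theta_2<\min_ER^2 .
$$

Next we find a common zero of $Q_1,\dots,Q_c$ in $K$. For $\xi\in[0,r]^c$ define $y(\xi)$ by $y_a=\xi_j$ for $a\in A_j$. If $\varepsilon$ is small, the continuous map

$$
\xi\ \mapsto\ \Big(\big(\varepsilon\,v_j(y(\xi))/u_j(y(\xi))\big)^{1/|A_j|}\Big)_{j\le c}
$$

sends $[0,r]^c$ into its interior. By Brouwer's theorem it has a fixed point. By (2), this gives a point $y^\varepsilon\in K$ at which $Q_1=\dots=Q_c=0$. Moreover, $y^\varepsilon\to0$ as $\varepsilon\to0$.

Since $Q_{c+1}\to R$ uniformly on $K$, we may fix $\varepsilon>0$, the same for all admissible sets, such that

$$
Q_{c+1}(y^\varepsilon)^2<\theta_1\qquad\text{and}\qquad Q_{c+1}^2>\theta_2\ \text{ on }E .
$$

At a point of the compact set $\{y\in\partial K: Q_{c+1}^2\le\theta_2\}$, some coordinate $y_a$ vanishes. By (2), the sum $\sum_{j\le c}Q_j^2$ is therefore bounded below by a positive constant on that set. For small $\delta$ it follows that $\delta^{-c-1}f\ge\theta_2$ on all of $\partial K$. On the other hand,

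$$
\delta^{-c-1}f(y^\varepsilon)\le\theta_1+O(\delta).
$$

Thus $\min_Kf<\min_{\partial K}f$ for all the cubes once $\delta$ is small. Lemmas 2.1 and 2.2 complete the proof. $\square$

## 3. Pits of real hypersurfaces

A local minimum under equality constraints is called *nondegenerate* if the constraint gradients are linearly independent and the restricted objective has a positive definite Hessian. By the implicit function theorem, such a point and its Lagrange multipliers persist under $C^2$-small changes of the data (cf. [8]).

Write the points of $\mathbb R^m$, $m\ge1$, as $(y,s)$, where $s$ is the last coordinate. A *pit* of a polynomial $h$ is a point with $s\ne0$ that is a nondegenerate local minimum of $\log|s|$ subject to $h=0$. Equivalently, at this point

$$
h=0,\qquad D_yh=0,\qquad s\,h_s\ne0,\qquad -\frac{D^2_yh}{s\,h_s}\ \text{ is positive definite}. \tag{3}
$$

The pit is *positive* if $s\,h_s>0$, that is, if $D\log|s|$ is a positive multiple of $Dh$. For $m=1$, the pits are the simple nonzero roots.

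Among the polynomials of degree at most $d$ on $\mathbb R^m$, let

- $a(m,d)$ be the largest number of pits,
- $b(m,d)$ be the largest number of positive pits,
- $L(m,d)$ be the largest number of nondegenerate local minima.

We put $b(0,d)=L(0,d)=1$. All these numbers are nondecreasing in $d$, and at most $d^m$ by Bézout's theorem. Clearly $a(1,d)=d$ and $b(1,d)\ge d/2$.

The aim of this section is to estimate $b(2,d)$. We identify the monomial $y^is^j$ with the lattice point $(i,j)$. Consider the four triangles in the following table, together with their translates by vectors in $2\mathbb Z^2$. We call all of them *marked*.

| $v_0$ | $v_1$ | $v_2$ |
|---|---|---|
| $(0,0)$ | $(-2,1)$ | $(1,-1)$ |
| $(1,0)$ | $(-2,1)$ | $(3,-1)$ |
| $(-1,1)$ | $(-2,1)$ | $(1,0)$ |
| $(0,1)$ | $(-1,1)$ | $(1,0)$ |

**LEMMA 3.1.** *The sum $h=T_0+T_1+T_2$ of the three monomials at the vertices $v_0,v_1,v_2$ of a marked triangle has a positive pit with $y\ne0$.*

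*Proof.* Write $v_l=(i_l,j_l)$. In each row of the table the vectors $v_1-v_0$ and $v_2-v_0$ form a basis of $\mathbb Z^2$. Moreover, $i_1<i_0<i_2$, and $v_0$ lies strictly above the segment $v_1v_2$. So there are $\theta_1,\theta_2>0$ with

$$
\theta_1+\theta_2=1,\qquad \theta_1i_1+\theta_2i_2=i_0,\qquad \theta_1j_1+\theta_2j_2<j_0 .
$$

By the basis property, there is a point of $(\mathbb R\setminus\{0\})^2$ at which $T_1=-\theta_1T_0$ and $T_2=-\theta_2T_0$. There we have $h=h_y=0$ and

$$
s\,h_s=T_0\,(j_0-\theta_1j_1-\theta_2j_2),\qquad
y^2h_{yy}=T_0\,(i_0^2-\theta_1i_1^2-\theta_2i_2^2).
$$

The first bracket is positive, and the second is negative by strict convexity. By (3) the point is a pit, and it is positive if $T_0>0$.

In the first row, $v_0\in2\mathbb Z^2$, so $T_0>0$. In the other rows, $v_0+v_1+v_2\in2\mathbb Z^2$. Hence $\theta_1\theta_2T_0^3=T_0T_1T_2>0$, and again $T_0>0$. $\square$

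**LEMMA 3.2.** *We have $b(2,d)\ge\frac12d^2-O(d)$.*

*Proof.* We first include the marked triangles in a triangulation of the plane. Take the following two *large* triangles.

| Apex | Endpoints of the base | Midpoint of the base | Center |
|---|---|---|---|
| $(-2,1)$ | $(1,-1)$, $(3,-1)$ | $(2,-1)$ | $(0,0)$ |
| $(3,-1)$ | $(-2,1)$, $(0,1)$ | $(-1,1)$ | $(1,0)$ |

Their translates by $2\mathbb Z^2$ tile the plane. Divide each into four triangles by joining its center to its apex and to the three lattice points of its base. This gives a triangulation with vertex set $\mathbb Z^2$ that contains every marked triangle.

Let $\Delta=\{i\ge0,\ j\ge0,\ i+j\le d\}$, and let $\chi$ be the indicator function of the even integers. With $\gamma=1/(d+3)$ and a large constant $C$, define

$$
\nu(i,j)=C\big(j^2+\chi(j)\big)+(i+2j)^2-\gamma\big(j\chi(i)+\tfrac14\chi(j)\big).
$$

Extend $\nu$ affinely to each triangle. We claim that $\nu$ is strictly convex across every edge that meets $\Delta$.

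The term $j^2+\chi(j)$ is affine between consecutive lines with $j$ odd, and it is strictly convex across these lines. This settles the horizontal edges when $C$ is large, and the term does not affect the other edges. For those, direct substitution gives the following three facts.

1. In a large triangle, $\nu(\text{apex})+\nu(\text{midpoint})-2\nu(\text{center})=\gamma/2$.
2. The sum of $\nu$ at the endpoints of a base at height $j$, minus $2\nu(\text{midpoint})$, equals $2\pm2\gamma j$. This is positive for the triangles that meet $\Delta$.
3. If two large triangles share a slanted side, the segment between their centers has the same midpoint as that side. The sum of $\nu$ at the centers exceeds its sum at the endpoints of the side by $\gamma/2$.

Fact 1 handles the edges from a center to the endpoints of the base. Fact 2 handles the edge to the midpoint. Adding twice Fact 1 to Fact 2 handles the edge to the apex. Fact 3 handles the slanted sides. This proves the claim.

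It follows that $\nu$ is convex on $\Delta$. For a triangle $T$ in the interior of $\Delta$, let $\alpha i+\beta j+\kappa$ be the affine function that agrees with $\nu$ on $T$. It is strictly smaller than $\nu$ at all lattice points of $\Delta\setminus T$. Different triangles have different slopes $(\alpha,\beta)$.

Now put

$$
h_t(y,s)=\sum_{(i,j)\in\Delta\cap\mathbb Z^2}t^{\nu(i,j)}y^is^j,\qquad t>0 .
$$

As $t\to0$, the polynomial $t^{-\kappa}h_t(t^{-\alpha}y,t^{-\beta}s)$ tends to the sum of the three monomials of $T$. Positive rescalings preserve positive pits. So, if $T$ is marked, Lemma 3.1 provides a positive pit of $h_t$ whose coordinates have the exact orders $t^{-\alpha}$ and $t^{-\beta}$. For small $t$ these pits are distinct.

There are four marked triangles per period cell of area four. Hence $\frac12d^2-O(d)$ of them lie in the interior of $\Delta$. $\square$

## 4. Proof of Theorem B

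We combine polynomials in $i$ variables with polynomials in $n-i$ variables. The next lemma does this for all $i$ at once, while raising the degrees only by two.

For $1\le i\le n$ and $\tau>0$, define a chart on $\{s\ne0\}$ by

$$
\Phi_i(y,s,z)=\big(y,\ s,\ \tau^2sz_1,\ \tau^4sz_2,\ \dots,\ \tau^{2(n-i)}sz_{n-i}\big),
\qquad y\in\mathbb R^{i-1},\ z\in\mathbb R^{n-i}.
$$

On a compact subset of $\{s\ne0\}$, the $i$th component of $\Phi_i$ is bounded away from zero, and the later components tend to zero with $\tau$. Hence the images of fixed compact sets under different charts are disjoint for small $\tau$.

**LEMMA 4.1.** *For $1\le i\le n$, let $h_i$ be a polynomial on $\mathbb R^i$ of degree at most $k$, and let $g_{n-i}$ be a polynomial on $\mathbb R^{n-i}$ of degree at most $2k$. Then there are polynomials $Q$ and $P$ on $\mathbb R^n$, depending on $\tau$, with $\deg Q\le k+2$ and $\deg P\le2k+2$, such that for every $i$*

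$$
\tau^{2i}\,Q\circ\Phi_i\ \to\ s^2h_i(y,s), \tag{4}
$$

$$
\tau^{2i+4ik}\,P\circ\Phi_i\ \to\ s^{2k+2}g_{n-i}(z), \tag{5}
$$

*coefficientwise as $\tau\to0$.*

*Proof.* Let $G_m$ be the form of degree $2k$ with $G_m(1,z)=g_m(z)$. With $\sigma_l=\tau^{-2l}x_l^2$, put

$$
Q=\sum_{l=1}^n\sigma_l\,h_l(x_1,\dots,x_l),\qquad
P=\sum_{l=1}^n\sigma_l\,G_{n-l}\big(\tau^{-2l}x_l,\ \tau^{-2(l+1)}x_{l+1},\ \dots,\ \tau^{-2n}x_n\big).
$$

In the chart $\Phi_i$ we have

$$
\tau^{2i}\sigma_l=
\begin{cases}
\tau^{2(i-l)}y_l^2,& l<i,\\
s^2,& l=i,\\
\tau^{2(l-i)}s^2z_{l-i}^2,& l>i,
\end{cases}
\qquad
\tau^{2i}\tau^{-2l}x_l=
\begin{cases}
\tau^{2(i-l)}y_l,& l<i,\\
s,& l=i,\\
sz_{l-i},& l>i.
\end{cases}
$$

No negative power of $\tau$ occurs here or in $h_l\circ\Phi_i$. Moreover, $\tau^{2i}\sigma_l\to0$ for $l\ne i$. Since the $G_m$ are homogeneous, only the term $l=i$ survives in (4) and in (5). $\square$

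We now pass from $P$ and $Q$ to a single polynomial. Put $\varphi(x)=\log|x_n|$.

**LEMMA 4.2.** *Let $P$ and $Q$ be polynomials on $\mathbb R^n$, and let $\bar x\in\mathbb R^n$. For small $\varepsilon>0$ the following points exist, and they tend to $\bar x$ as $\varepsilon\to0$.*

*(i) If $\bar x$ is a nondegenerate local minimum of $P$ subject to $Q=0$, then $Q^2+\varepsilon P$ has a nondegenerate local minimum.*

*(ii) If $\bar x$ is a pit of $Q$ and $P(\bar x)>0$, then $\varepsilon P-Q^2$ has two pits, one of them positive.*

*(iii) Let $\bar x_n\neq0$, and let $\bar x$ be a nondegenerate local minimum of $\varphi$ subject to $Q=P=0$. If $D\varphi=\kappa\,DQ+\mu\,DP$ at $\bar x$ with $\mu>0$, then $\varepsilon P-Q^2$ has a positive pit.*

*Proof.* (i) Take local coordinates $(u,w)$ with $u=Q$. The critical point equations can be written as

$$
2u+\varepsilon P_u=0,\qquad P_w=0 .
$$

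For $\varepsilon=0$ they have the nonsingular solution $\bar x$, so they have a nearby solution for small $\varepsilon$. There the Hessian has diagonal blocks $2+O(\varepsilon)$ and $\varepsilon P_{ww}$, and its off-diagonal blocks are $O(\varepsilon)$. It is therefore positive definite.

(ii) Take local coordinates $(u,w)$ with $u=Q/\sqrt P$. Then $H=\varepsilon P-Q^2=P(\varepsilon-u^2)$. Its zero set consists of the two sheets $u=\pm\sqrt\varepsilon$, and each carries a nondegenerate local minimum of $\varphi$ near $\bar x$. At these two points,

$$
D\varphi=\varphi_u\,Du,\qquad DH=-2Pu\,Du .
$$

Since $\varphi_u(\bar x)\ne0$, exactly one of the two pits is positive.

(iii) Take local coordinates $(u,v,w)$ centered at $\bar x$, with $u=Q$ and $v=P$. At the origin, $\varphi_u=\kappa$, $\varphi_v=\mu$, $\varphi_w=0$, and $\varphi_{ww}$ is positive definite. The zero set of $H=\varepsilon v-u^2$ is parametrized by $u=\varepsilon r$, $v=\varepsilon r^2$. The critical points of $\psi(r,w)=\varphi(\varepsilon r,\varepsilon r^2,w)$ are the solutions of

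$$
\varphi_u+2r\varphi_v=0,\qquad \varphi_w=0 .
$$

For $\varepsilon=0$ this system has the nonsingular solution $r=-\kappa/(2\mu)$, $w=0$. So it has a nearby solution for small $\varepsilon$.

At that solution, $\psi_{rr}=2\varepsilon\mu+O(\varepsilon^2)$, $\psi_{rw}=O(\varepsilon)$ and $\psi_{ww}=\varphi_{ww}(0)+O(\varepsilon)$. The Hessian of $\psi$ is thus positive definite. Finally, $D\varphi=(\varphi_v/\varepsilon)\,DH$ there, so the pit is positive. $\square$

**LEMMA 4.3.** *For all $n,k\ge1$,*

$$
L(n,2k+4)\ \ge\ \sum_{i=1}^na(i,k)\,L(n-i,2k), \tag{6}
$$

$$
b(n,2k+4)\ \ge\ \sum_{i=1}^na(i,k)\,b(n-i,2k), \tag{7}
$$

$$
a(n,2k+4)\ \ge\ a(n,k)+\sum_{i=1}^na(i,k)\,b(n-i,2k). \tag{8}
$$

*Proof.* In Lemma 4.1 choose $h_i$ with $a(i,k)$ pits, and put $g_0=1$.

For (6), let $g_m$, $m\ge1$, have $L(m,2k)$ nondegenerate local minima. After adding a constant, we may assume that $g_m$ is positive at all of them. Take a pit $(y,s)$ of $h_i$ and such a minimum $z$ of $g_{n-i}$. Then $(y,s,z)$ is a nondegenerate local minimum of $s^{2k+2}g_{n-i}(z)$ subject to $s^2h_i(y,s)=0$.

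By (4) and (5), for small $\tau$ each such pair gives a nondegenerate local minimum of $P$ subject to $Q=0$. These points are distinct, both within one chart and between charts. Fix $\tau$, and apply Lemma 4.2(i) at all of them with one small $\varepsilon$. This proves (6).

For (7) and (8), let $g_m$, $m\ge1$, have $b(m,2k)$ positive pits. If $i<n$, then

$$
\varphi\circ\Phi_i=\log|s|+\log|z_{n-i}|+\text{const}.
$$

A pit of $h_i$ together with a positive pit of $g_{n-i}$ is a nondegenerate local minimum of this function subject to $s^2h_i=0$ and $s^{2k+2}g_{n-i}=0$. The multiplier of the second constraint is positive. For small $\tau$, each such pair therefore gives a point as in Lemma 4.2(iii).

If $i=n$, the limit in (5) is $s^{2k+2}>0$. Hence each pit of $h_n$ gives a point as in Lemma 4.2(ii).

Again all these points are distinct. Fix $\tau$ and choose $\varepsilon$ small. Counting the positive pits of $\varepsilon P-Q^2$ gives (7), and counting all its pits gives (8). $\square$

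*Proof of Theorem B.* Define the finite numbers

$$
u_n=2^{-n}\liminf_{d\to\infty}\frac{a(n,d)}{d^n},\qquad
\beta_n=\liminf_{d\to\infty}\frac{b(n,d)}{d^n},\qquad
\lambda_n=\liminf_{d\to\infty}\frac{L(n,d)}{d^n}.
$$

Here $\beta_0=\lambda_0=1$. Apply Lemma 4.3 with $k=\lfloor(d-4)/2\rfloor$, divide by $d^n$, and let $d\to\infty$. With $S_n=\sum_{i=1}^{n-1}u_i\beta_{n-i}$ we obtain

$$
(2^n-2)\,u_n\ge S_n,\qquad \beta_n\ge S_n+u_n, \tag{9}
$$

$$
\lambda_n\ge\sum_{i=1}^nu_i\lambda_{n-i}. \tag{10}
$$

We know that $u_1=\frac12$ and $\beta_1\ge\frac12$. Lemma 3.2 gives $\beta_2\ge\frac12$, and hence $u_2\ge\frac18$. From (9) we obtain the following lower bounds, one column after another. Decimals are rounded down.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $S_n$ | | | $5/16$ | $13/48$ | $1217/5376$ | $0.18565$ |
| $u_n$ | $1/2$ | $1/8$ | $5/96$ | $13/672$ | $0.007545$ | $0.002994$ |
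| $\beta_n$ | $1/2$ | $1/2$ | $35/96$ | $65/224$ | $0.2339$ | |
| $(5/4)^nu_n$ | $0.625$ | $0.195$ | $0.101$ | $0.047$ | $0.023$ | $0.011$ |

Let $q_1,\dots,q_6$ be the entries of the last row. Their sum is $1.002$. Put $w_n=(5/4)^n\lambda_n$. By (10),

$$
w_0=1,\qquad w_n\ge\sum_{i=1}^{\min(n,6)}q_iw_{n-i}.
$$

This gives $w_1\ge0.625$, $w_2\ge0.585$, $w_3\ge0.588$, $w_4\ge0.591$ and $w_5\ge0.595$. By induction,

$$
w_n\ \ge\ 0.58\cdot1.002^{\lfloor n/6\rfloor}\qquad\text{for all }n\ge0 .
$$

It remains to make the degree threshold independent of $n$. Choose $n_0\ge1$ with $w_{n_0}>1$. There is a $d_0$ such that, for all $d\ge d_0$,

$$
L(n_0,d-2)\ge(4d/5)^{n_0},\qquad L(r,d-2)\ge\tfrac12(4d/5)^r\quad(0\le r<n_0).
$$

Write $n=mn_0+r$ with $0\le r<n_0$. Adding polynomials in disjoint sets of variables multiplies their numbers of nondegenerate local minima. Hence

$$
L(n,d-2)\ \ge\ L(n_0,d-2)^m\,L(r,d-2)\ \ge\ \tfrac12(4d/5)^n .
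$$

For even $d$, apply Lemma 2.1 to small disjoint balls around these minima. This gives $M(n,d)\ge\frac12(4d/5)^n$. $\square$
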